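# Agnostic Ranking Is Equivalent to Classification for Three Rating Levels, but Not for Four Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when efficient classification is enough for learning to rank. The goal is a scoring function whose misranking loss on unseen data, under arbitrary noise, is close to that of the best function in a class $\mathcal F$. The output need not belong to $\mathcal F$, and every guarantee allows an additive error $\varepsilon$. We assume a polynomial-time agnostic classifier for the level sets of $\mathcal F$.

For arbitrary preferences observed on all pairs of training examples, we reduce ranking to classification and minimum feedback arc set, preserving the approximation factor of the latter. In particular, complete preferences, even cyclic ones, can be learned in polynomial time to within any fixed factor $1+\alpha$. We obtain the same factor for every pairwise loss with rational costs on a fixed finite set of labels.

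For these losses we also determine when the factor can be 1. If the antisymmetric part of the cost matrix has rank two, then ranking and classification are polynomially equivalent. If its rank is larger, then finding the best ranking is strongly NP-hard even when all label probabilities are known, so the equivalence fails unless NP ⊆ BPP. For the usual misranking probability, the boundary lies between three and four rating levels.

**Keywords:** ranking, boosting, agnostic learning, multipartite ranking, feedback arc set

## 1. Introduction

Tomás runs a wine shop and wants to print his catalogue with the best bottles first. His customers rate what they buy, and they often disagree. He counts a mistake whenever one purchase is rated above another while the catalogue lists the two wines the other way around. He already owns a good classification algorithm. Does he need anything else?

If the ratings are "good" and "bad," there is reason to think that he does not. Rudin and Schapire (2009) proved that AdaBoost, when supplied with the constant classifier, minimizes RankBoost's objective on the training set. Their argument rests on the factorization of the bipartite objective into a term for the positive examples and a term for the negative ones. It leaves open what happens with a five-star scale, or in their general model, where preferences may be incomplete and may contain cycles. It also concerns a convex substitute for the misranking probability, so it does not compare the output with the best ranking function in a class.

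We study the misranking loss itself. Call a class $\mathcal F$ of scoring functions *classifiable* if its level sets $\{\mathbf x: g(\mathbf x)>\theta\}$ can be learned agnostically in polynomial time. We ask how closely a polynomial-time learner can then approach the best loss in $\mathcal F$, allowing an additive error $\varepsilon$ and an output outside $\mathcal F$. There are three main results.

- *A reduction for general preferences:* In Section 3 we assume that all pairs of training examples are compared. We show that classification, together with an algorithm for minimum feedback arc set, is enough for ranking. This gives any fixed factor $1+\alpha$ for complete preferences and a factor $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ for arbitrary ones.

- *An approximation scheme for ratings:* In Section 4 the preferences come from a fixed finite set of labels and a rational cost matrix $c$. Here too, every classifiable class can be ranked to within any fixed factor $1+\alpha$.

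- *The exact extent of the equivalence:* In Section 5 we prove that ranking with factor 1 is equivalent to classification when $c-c^T$ has rank two. When the rank is larger, ranking is strictly harder unless NP ⊆ BPP. With three stars, Tomás needs only his classifier. With four, optimal ranking is NP-hard even if he knows the distribution of ratings of every wine.

We next describe the earlier work and what we take from it.

For bipartite ranking, Ertekin and Rudin (2011) extended the equivalence to other objectives. Kotłowski et al. (2011), Narasimhan and Agarwal (2013) and Agarwal (2014) related ranking regret to the regret of pointwise problems. Their benchmark is the Bayes rule rather than the best member of a given class. For more levels, Clémençon et al. (2013) studied optimal scoring under a likelihood ratio condition. Uematsu and Lee (2015) found the optimal score for three levels, and for more levels under an algebraic condition on the costs. The sorting rule that we use for ordinal costs of rank two is theirs.

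For general preferences, Cohen et al. (1999), Balcan et al. (2008) and Ailon and Mohri (2008) first learn a predictor on *pairs* and then use it to sort a given set. Our reduction calls a classifier on single instances and returns a scoring function.

Cohen et al. (1999) and Duchi et al. (2010) proved hardness results for ranking using arbitrary preference graphs, whose matrices have unbounded rank. Leipold and Vallentin (2024) proved hardness for a related antisymmetric sum in symplectic geometry, also in unbounded dimension. We do not know of an earlier hardness result for a fixed number of rating levels.

Our boosting step follows Trevisan et al. (2009) and Hébert-Johnson et al. (2018). The idea of testing a predictor against both the benchmark class and its own decisions is the loss outcome indistinguishability of Gopalan et al. (2023); see also Okoroafor et al. (2025). The greedy step that extends an order beyond a sample adapts an argument of Goldreich et al. (1998) for dense graphs. The main new ingredients are the passage from instances to pairs in Lemma 5 and the four-dimensional construction behind Theorem 10.

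Sections 3, 4 and 5 state the results in order of increasing structure. Their proofs are in Sections 6, 7 and 8.

## 2. Notation

Instances $\mathbf x$ belong to a set $\mathcal X\subseteq\{0,1\}^n$. *Examples* $\xi=(\mathbf x,y)$ are drawn independently from an unknown distribution $\mathcal D$, where $y$ holds any further randomness, such as a rating. The *truth function* $\pi(\xi,\xi')\in[0,1]$ is the penalty for ranking $\xi$ below $\xi'$. As in Rudin and Schapire (2009), the learner sees the training instances and the value of $\pi$ on every ordered pair of training examples.

Put $\iota(s,s')=\mathbf 1_{[s<s']}+\frac12\mathbf 1_{[s=s']}$. The loss of a ranking function $f:\mathcal X\to\mathbb R$, and the best loss in $\mathcal F$, are
$$L(f):=\mathbb E\big[\pi(\xi,\xi')\,\iota(f(\mathbf x),f(\mathbf x'))\big],\qquad L^*:=\inf_{g\in\mathcal F}L(g),$$
where $\xi,\xi'$ are independent. To obtain guarantees for the loss normalized by $E=\mathbb E[\pi]$, replace $\varepsilon$ by $\varepsilon E$ throughout.

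Besides arbitrary truth functions, we consider two special families.

- Preferences are *complete* if $\pi(\xi,\xi')+\pi(\xi',\xi)=1$ almost surely on the event $\mathbf x\ne\mathbf x'$. Cycles are allowed.
- Preferences have *cost matrix* $c$ if the learner sees a label $y\in\{1,\dots,K\}$ and $\pi(\xi,\xi')=c_{yy'}$. The number $K$ and the rational matrix $c\in[0,1]^{K\times K}$ are fixed. Ordinary ratings on $K$ levels have $c_{ab}=\mathbf 1_{[a>b]}$.

The sets $\mathcal X$ and $\mathcal F$ are indexed by $n$, and learners output efficiently computable functions.

**Definition 1** *The class $\mathcal F$ is* $\rho$-rankable *for a family of preferences if some algorithm runs in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ and, for every $\mathcal D$ and every $\pi$ in the family, outputs $f$ with $L(f)\le\rho L^*+\varepsilon$ with probability at least $1-\delta$.*

A *level set* of $g$ is a set $\{g>\theta\}$ or $\{g\ge\theta\}$. These include $\mathcal X$ itself.

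**Definition 2** *The class $\mathcal F$ is* classifiable *if it has a* weak learner *of the following kind. Given $\gamma,\delta$ and examples $(\mathbf x,z)$ from any distribution on $\mathcal X\times\{-1,1\}$, it outputs $h:\mathcal X\to[-1,1]$ in time $\mathrm{poly}(n,1/\gamma,1/\delta)$. If $|\mathbb E[z\mathbf 1_A(\mathbf x)]|\ge\gamma$ for a level set $A$ of some $g\in\mathcal F$, then $\mathbb E[zh(\mathbf x)]\ge\gamma^-$ with probability at least $1-\delta$. Here $\gamma^-=1/\mathrm{poly}(n,1/\gamma)\le\gamma$.*

An ordinary agnostic learner for the level sets provides a weak learner, and the converse holds by agnostic boosting (Kalai et al., 2008; Feldman, 2010). By rescaling and random rounding, we may give the weak learner any $z\in[-2,2]$, after adjusting $\gamma^-$.

Our lower bounds use the class $\mathcal F_{\rm all}$ of all functions on a set of $n$ instances. This is the linear span of the threshold functions of one feature with $n$ values. It is classifiable by taking a majority vote at each instance.

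For an order on a finite set, $i\prec j$ means that $i$ comes before $j$, that is, receives the lower score.

## 3. A Reduction for General Preferences

In *minimum feedback arc set* we are given weights $w_{ij}\in[0,1]$ on $N$ vertices, and we seek an order minimizing $\sum_{i\prec j}w_{ij}$. Our first theorem says that this finite problem is all that ranking requires beyond classification.

**Theorem 3** *(Ranking from classification and feedback arc set) Let $\mathcal F$ be classifiable. Let $\mathcal A$ approximate minimum feedback arc set within a factor $\rho(N)$ with probability at least $0.9$, where $1\le\rho(N)=O(\log^2N)$. There is a learner that, for every $\mathcal D$ and $\pi$, with probability at least $1-\delta$ outputs $f$ with*
$$L(f)\le\rho(N)\,L^*+\varepsilon,\qquad\text{where } N=O(\varepsilon^{-6}).$$
*It runs in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$, counting each call to $\mathcal A$ as one step, and every call has $N$ vertices. If the preferences are known to be complete, then $\mathcal A$ need only handle weights with $w_{ij}+w_{ji}=1$.*

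We use two published algorithms. For nonnegative weights, Even et al. (1998) achieve the factor $O(\log N\log\log N)$ in polynomial time. When $w_{ij}+w_{ji}=1$, Kenyon-Mathieu and Schudy (2007) achieve every fixed factor $1+\alpha$ in polynomial time.

**Corollary 4** *(Factors for general preferences) Every classifiable class is*

*(i) $(1+\alpha)$-rankable for complete preferences, for every fixed $\alpha>0$;*

*(ii) $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$-rankable for arbitrary preferences;*

*(iii) learnable to loss $L^*+\varepsilon$ for arbitrary preferences in time $\mathrm{poly}(n,1/\delta)\,2^{O(\varepsilon^{-6})}$.*

*If NP ⊄ BPP, the factor in (i) cannot be replaced by 1. If the Unique Games Conjecture also holds, the factor in (ii) cannot be replaced by a constant.*

To prove Theorem 3, we build a model of the preferences that no function in $\mathcal F$ can distinguish from the truth. For this we must detect errors of the model on rectangles $A\times B$, where both sides are unknown level sets. The weak learner can search over only one side at a time. The next lemma overcomes this difficulty, and it is where we use comparisons between all pairs of training examples.

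**Lemma 5** *(Weak learning of rectangles) Let $\mathcal F$ be classifiable, and let $R(\xi,\xi')\in[-1,1]$ be observable on every pair of drawn examples. Suppose that*
$$|\mathbb E[R(\xi,\xi')\mathbf 1_A(\mathbf x)\mathbf 1_B(\mathbf x')]|\ge\gamma$$
*for some level sets $A,B$ of functions in $\mathcal F$. In time $\mathrm{poly}(n,1/\gamma,1/\delta)$ one can list pairs of functions $h,h':\mathcal X\to[-1,1]$ such that, with probability at least $1-\delta$, one pair satisfies*
$$\mathbb E[R(\xi,\xi')h(\mathbf x)h'(\mathbf x')]\ge(\gamma^2/8)^-.$$

The reductions in this section and the next never reweight the instances. They therefore remain valid for a particular distribution of instances if the weak learner works only for that distribution.

## 4. Ranking with Finitely Many Labels

Ratings are not complete preferences, since two examples may receive the same rating. For them we replace feedback arc set by a more special problem.

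An input to $\mathrm{Order}(c)$ is a list of nonnegative rational vectors $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^K$ whose entries together sum to 1. Think of $v_{i,a}$ as the probability of drawing item $i$ with label $a$. The task is to find an order minimizing
$$\sum_{i\prec j}\mathbf v_i^Tc\,\mathbf v_j+\frac12\sum_i\mathbf v_i^Tc\,\mathbf v_i. \tag{1}$$
This is the loss $L$ for a known distribution. We denote its minimum by $\mathrm{opt}$.

**Theorem 6** *(Reduction for a cost matrix) Fix $c$ and $\rho\ge1$. Suppose that an order of loss at most $\rho\cdot\mathrm{opt}+\varepsilon$ can be found for $\mathrm{Order}(c)$ in time polynomial in the input length and $1/\varepsilon$. Then every classifiable class is $\rho$-rankable for $c$.*

**Theorem 7** *(Approximation scheme) For $K\ge2$ and $\alpha,\varepsilon\in(0,1)$, an order of loss at most $(1+\alpha)\,\mathrm{opt}+\varepsilon$ can be found for $\mathrm{Order}(c)$ in time $(K/\varepsilon)^{O(K\log K/\alpha)}$ times a polynomial in the input length.*

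**Corollary 8** *(Ranking within any fixed factor) For every fixed $c$ and $\alpha>0$, every classifiable class is $(1+\alpha)$-rankable for $c$.*

## 5. The Equivalence and Where It Ends

It remains to decide when $\alpha$ can be zero. The symmetric part of $c$ adds the same amount to every loss, so what matters is the form
$$\omega(\mathbf u,\mathbf v):=\mathbf v^Tc\,\mathbf u-\mathbf u^Tc\,\mathbf v.$$
Indeed, with $\mathbf V=\sum_i\mathbf v_i$, the loss (1) equals
$$\tfrac12\mathbf V^Tc\,\mathbf V-\tfrac12\Phi,\qquad\text{where }\Phi:=\sum_{i\prec j}\omega(\mathbf v_i,\mathbf v_j). \tag{2}$$
The rank of an antisymmetric matrix is even, and in rank zero all ranking functions have the same loss. The next theorem, our main result, covers every other case.

**Theorem 9** *(Dichotomy for the equivalence of ranking and classification) Fix a rational cost matrix $c\ne c^T$.*

*(i) If $c-c^T$ has rank two, then a class is 1-rankable for $c$ if and only if it is classifiable.*

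*(ii) If $c-c^T$ has rank at least four, then every class that is 1-rankable for $c$ is classifiable. However, the classifiable class $\mathcal F_{\rm all}$ is not 1-rankable for $c$ unless NP ⊆ BPP.*

*Ordinary ratings fall under (i) for $K=2,3$ and under (ii) for every $K\ge4$.*

Two further results go into the proof.

**Theorem 10** *(Ranking with known label probabilities) If $c-c^T$ has rank two, then $\mathrm{Order}(c)$ is solvable exactly in polynomial time. If the rank is at least four, then it is NP-hard to approximate $\mathrm{opt}$ within an additive $1/\mathrm{poly}(N)$, for some polynomial, even when all entries have a common denominator bounded by a polynomial in $N$.*

**Lemma 11** *(Classification from ranking) If $c\ne c^T$, then every class that is 1-rankable for $c$ is classifiable.*

Rank two is closely tied to the factorization used by Rudin and Schapire (2009). For three levels,
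$$\mathbf 1_{[a\ge2]}\mathbf 1_{[b\le2]}=\mathbf 1_{[a>b]}+\mathbf 1_{[a=b=2]},$$
and the last term is symmetric. So three-level ranking becomes bipartite ranking if each middle example is entered once as positive and once as negative. For four levels no such factorization exists. Theorem 9 shows that, unless NP ⊆ BPP, no other polynomial-time method can take its place, whether pointwise, pairwise or listwise.

## 6. Proofs from Section 3

Each algorithm below has polynomially many randomized steps, and each step uses fresh examples. We give each step a failure probability small enough for a union bound, and we assume that all of them succeed.

**Lemma 12** *(Boosting against a search procedure) Let $\mathbf z\in[-1,1]^d$ be observed jointly with an input $u$. Let $\mathcal P$ be a closed convex set of $[-1,1]^d$-valued functions of $u$ that contains $p^*(u)=\mathbb E[\mathbf z\mid u]$ and has an efficient $L_2$ projection. Suppose that a search procedure, given $p\in\mathcal P$, returns a polynomially long list of $[-1,1]$-valued functions of $u$. After $O(d/\beta^2)$ searches we obtain $p\in\mathcal P$ such that*
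$$|\mathbb E[(z_j-p_j(u))h(u)]|<\beta$$
*for every $j$ and every $h$ in the list returned for $p$.*

**Proof** Estimate each of these correlations to within $\beta/4$. Stop if all estimates are below $3\beta/4$ in absolute value. Otherwise, after possibly negating $h$, we know a pair $j,h$ with correlation at least $\beta/2$. Add $\beta h/2$ to $p_j$ and project onto $\mathcal P$. This decreases $\mathbb E\|p-p^*\|^2$ by at least $\beta^2/2-\beta^2/4=\beta^2/4$. That quantity is initially at most $4d$. ■

When $u=\mathbf x$, we always let the search run the weak learner, with parameter $\gamma$, on each residual $z_j-p_j(\mathbf x)$, and we take $\beta=\gamma^-$. At termination,
$$|\mathbb E[(z_j-p_j(\mathbf x))h(\mathbf x)]|<\gamma \tag{3}$$
then holds for every $h$ in the last list. It also holds for the indicator of every level set of $\mathcal F$, since otherwise the weak learner would have prevented termination.

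**Proof** *(of Lemma 5)* Put $\kappa=\gamma^2/16$. Draw reference examples $\xi_1,\dots,\xi_d$, and attach to each further example $\xi$ the vector with entries $z_j=R(\xi,\xi_j)$. Apply Lemma 12 to functions $p:\mathcal X\to[-1,1]^d$, with the coordinates of $p$ itself added to each list. We obtain (3), with $\kappa$ in place of $\gamma$, for all level sets of $\mathcal F$ and for $h=p_1,\dots,p_d$.

For the analysis only, set $b_j=\mathbf 1_B(\mathbf x_j)$ and define
$$\psi(\xi)=\mathbb E_{\xi'}[R(\xi,\xi')\mathbf 1_B(\mathbf x')],\qquad \bar z=\frac1d\sum_jb_jz_j,\qquad\bar p=\frac1d\sum_jb_jp_j.$$
The expectation of $\|\bar z-\psi\|_2^2$ over the reference examples is at most $1/d$. For $d\ge2/(\kappa^2\delta)$, Markov's inequality gives $\|\bar z-\psi\|_2\le\kappa$ with probability at least $1-\delta/2$.

Using (3) with $h=\mathbf 1_A$,
$$|\mathbb E[\bar p\,\mathbf 1_A]|\ge|\mathbb E[\psi\mathbf 1_A]|-2\kappa\ge\gamma/2,$$
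so $\mathbb E[\bar p^2]\ge\gamma^2/4$. Using (3) with the coordinates of $p$,
$$\mathbb E[\bar p\,\psi]\ge\mathbb E[\bar p\,\bar z]-\kappa\ge\mathbb E[\bar p^2]-2\kappa\ge\gamma^2/8.$$
Hence some $j$ satisfies
$$|\mathbb E[R(\xi,\xi')p_j(\mathbf x)\mathbf 1_B(\mathbf x')]|=|\mathbb E[p_j\psi]|\ge\gamma^2/8.$$
Only one side is now unknown. For each $j$, run the weak learner with parameter $\gamma^2/8$ on the examples $(\mathbf x',R(\xi,\xi')p_j(\mathbf x))$, and call its output $h_j'$. The list of pairs $(p_j,h_j')$ has the required property. ■

**Lemma 13** *(From rectangles to rankings) Let $|R|\le1$ and $0<\gamma\le1$. If $|\mathbb E[R\,\mathbf 1_A(\mathbf x)\mathbf 1_B(\mathbf x')]|\le\gamma$ for all level sets $A,B$ of $g$, then*
$$|\mathbb E[R\,\iota(g(\mathbf x),g(\mathbf x'))]|\le7\sqrt\gamma.$$

**Proof** Divide the values of $g$ into as few intervals as possible, so that each is a single value or has probability at most $\sqrt\gamma$. Two consecutive intervals together have probability greater than $\sqrt\gamma$, so there are at most $2/\sqrt\gamma+1$ intervals.

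Let $\tilde g$ be the index of the interval containing $g$. Replacing $g$ by $\tilde g$ changes $\iota$ by at most $1/2$, and only on an event of probability at most $\sqrt\gamma$. Also,
$$\iota(\tilde g(\mathbf x),\tilde g(\mathbf x'))=\sum_i\big(\mathbf 1_{[\tilde g(\mathbf x)\ge i]}-\mathbf 1_{[\tilde g(\mathbf x)>i]}\big)\,\frac{\mathbf 1_{[\tilde g(\mathbf x')\ge i]}+\mathbf 1_{[\tilde g(\mathbf x')>i]}}2 .$$
Each summand has correlation at most $2\gamma$ with $R$ in absolute value. The total is at most $4\sqrt\gamma+2\gamma+\sqrt\gamma/2\le7\sqrt\gamma$. ■

A *model* is a function $q:\mathcal X^2\to[0,1]$ that vanishes on the diagonal. In the complete case we also require $q(\mathbf x,\mathbf x')+q(\mathbf x',\mathbf x)=1$ off the diagonal. Write $L_q$ for the loss with $q$ in place of $\pi$.

**Lemma 14** *(Ranking under a known model) Given a model $q$ that we can evaluate, unlabeled instances, and the algorithm $\mathcal A$, we can find in polynomial time, with probability at least $1-\delta$, a function $f$ with*
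$$L_q(f)\le\rho(N)\min_{g:\mathcal X\to\mathbb R}L_q(g)+\varepsilon,\qquad N=O(\varepsilon^{-6}).$$
*The value $f(\mathbf x)$ is computed from $\mathbf x$ and the values of $q$ between $\mathbf x$ and polynomially many stored instances.*

**Proof** Let $s\ge2$ be a power of two, to be chosen later. Let $N$ be a multiple of $s$ of size about $Cs^5\ln^2s$ for a large constant $C$, and put $\ell=\lceil s^2\ln(20Ns^2)\rceil$. We describe one trial.

*Ordering a sample.* Draw $\mathbf x_1,\dots,\mathbf x_N$. Put $w_{ij}=q(\mathbf x_i,\mathbf x_j)$ if $\mathbf x_i\ne\mathbf x_j$, and $w_{ij}=\mathbf 1_{[i>j]}$ otherwise. In the complete case $w_{ij}+w_{ji}=1$ for $i\ne j$.

Let $g$ minimize $L_q$. Changing one sample point changes an empirical loss by at most $2/N$. By the inequality of McDiarmid (1989), the empirical loss of $g$ is at most $L_q(g)+1/s$, except with probability $e^{-N/(2s^2)}\le0.1$. Break ties between distinct instances at random, and put copies of one instance in index order. This shows that some order has cost at most $N^2(L_q(g)+1/s)$.

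Run $\mathcal A$ and cut its order into $s$ equal buckets. Let $\mu_0$ be the uniform distribution on the pairs $(\mathbf x_i,\text{bucket of }i)$. Define the symmetric kernel
$$k\big((\mathbf x,b),(\mathbf x',b')\big)=\tfrac12\big[q(\mathbf x,\mathbf x')\iota(b,b')+q(\mathbf x',\mathbf x)\iota(b',b)\big]\in[0,\tfrac12],$$
and put $Q(\mu,\nu)=\iint k\,d\mu\,d\nu$. Then
$$Q(\mu_0,\mu_0)\le\rho(N)\big(L_q(g)+1/s\big)+1/s.$$

*Compressing the order.* For $t=1,\dots,s$, do the following. Draw $\ell$ points from $\mu_{t-1}$. For any instance $\mathbf x$, let $f_t(\mathbf x)$ be the first bucket $b$ that minimizes the average of $k((\mathbf x,b),\cdot)$ over these points. Let $\nu_t$ be uniform on the pairs $(\mathbf x_i,f_t(\mathbf x_i))$, and put
$$\mu_t=\mu_{t-1}+(\nu_t-\mu_0)/s.$$
Each $\mu_t$ is a probability distribution, and $\mu_s=\frac1s\sum_t\nu_t$.

By Hoeffding's inequality, with probability at least $0.9$, all $Ns^2$ averages at sample instances are within $1/s$ of their expectations. Then $Q(\nu_t-\mu_0,\mu_{t-1})\le2/s$. Since $Q(\nu_t-\mu_0,\nu_t-\mu_0)\le1$, each step increases $Q(\mu_t,\mu_t)$ by at most $5/s^2$. Hence
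$$Q(\mu_s,\mu_s)\le Q(\mu_0,\mu_0)+5/s.$$

*Generalizing.* Consider the randomized rule that scores each instance by an independently and uniformly chosen $f_t$. Its empirical loss is $Q(\mu_s,\mu_s)$. The rule is described by $s\ell$ pairs, each consisting of a sample index and a bucket, so there are at most $(Ns)^{s\ell}$ descriptions.

Fix a description and condition on the instances that it names. The expected empirical loss is within $(2s\ell+1)/N\le1/s$ of the true loss. By McDiarmid's inequality, the empirical loss falls $1/s$ below its expectation with probability at most $e^{-N/(2s^2)}$. For large $C$ we have $(Ns)^{s\ell}e^{-N/(2s^2)}\le0.1$. Thus, with probability at least $0.9$, the randomized rule has true loss at most $Q(\mu_s,\mu_s)+2/s$.

*Removing the randomness.* Choose a pairwise independent hash function $\phi:\mathcal X\to\{1,\dots,s\}$ and put $f(\mathbf x)=f_{\phi(\mathbf x)}(\mathbf x)$. Because $q$ vanishes on the diagonal, the expectation of $L_q(f)$ is the loss of the randomized rule. By Markov's inequality, $L_q(f)$ exceeds this by at most $1/s$ with probability at least $1/(2s)$.

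A trial therefore succeeds with probability at least $1/(4s)$. Run $O(s\log(2/\delta))$ trials, estimate their losses to within $1/s$, and keep the best. Its loss is at most
$$\rho(N)L_q(g)+(\rho(N)+11)/s.$$
A suitable $s=O(\varepsilon^{-1}\log^2(2/\varepsilon))$ makes the last term at most $\varepsilon$ and gives $N=O(\varepsilon^{-6})$. ■

**Proof** *(of Theorem 3)* Pairs with $\mathbf x=\mathbf x'$ add the same nonnegative amount to every loss. Removing that amount only strengthens the claim, so assume that $\pi$ vanishes on such pairs.

Apply Lemma 12 with $u=(\mathbf x,\mathbf x')$, with $z=\pi(\xi,\xi')$, and with $\mathcal P$ the set of models. The projection sets the diagonal to zero. Off the diagonal, it clips $q(\mathbf x,\mathbf x')$ to $[0,1]$; in the complete case it clips $\frac12(1+q(\mathbf x,\mathbf x')-q(\mathbf x',\mathbf x))$ instead.

Given $q$, the search returns:

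- the products $h(\mathbf x)h'(\mathbf x')$ from Lemma 5, applied to $R=\pi-q$;
- the function $\iota(f(\mathbf x),f(\mathbf x'))$, where $f$ comes from Lemma 14 with error $\varepsilon/2$.

Take $\beta=(\gamma^2/8)^-$ and output the last $f$. At termination, $|L(f)-L_q(f)|\le\gamma$. By Lemma 5, every rectangle of level sets has correlation less than $\gamma$ with $\pi-q$ in absolute value. Lemma 13 then gives $L_q(g)\le L(g)+7\sqrt\gamma$ for all $g\in\mathcal F$. Therefore
$$L(f)\le\rho(N)(L^*+7\sqrt\gamma)+\varepsilon/2+\gamma,$$
and an inverse polynomial choice of $\gamma$ proves the bound.

Finally, later models refer to earlier ranking functions, so we must check that they can be evaluated quickly. Let $Z$ consist of the inputs and all instances stored so far. Round by round, tabulate the model on $Z\times Z$ and the ranking function on $Z$. Each table is computed in polynomial time from the previous tables and the functions returned by Lemma 5. ■

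**Proof** *(of Corollary 4)* Parts (i) and (ii) follow from the two algorithms quoted in Section 3. For (iii), solve feedback arc set exactly by dynamic programming over subsets, in time $2^{O(N)}$.

For the lower bounds, take a directed graph on $n$ vertices, the uniform distribution, and the class $\mathcal F_{\rm all}$. Let $\pi$ be the adjacency matrix. Ties in a function $f$ can be broken without increasing its loss, by using either index order or its reverse. So a learner with factor $\rho$ and $\varepsilon<n^{-2}$ yields a feedback arc set whose size is less than $1$ plus $\rho$ times the minimum. The exact problem is NP-hard for tournaments (Alon, 2006). Under the Unique Games Conjecture, every constant factor is NP-hard for general directed graphs (Guruswami et al., 2011). ■

## 7. Proofs from Section 4

We first show that dividing an item among several scores does not help. Suppose that item $i$ is given a finitely supported distribution $\lambda_i$ of scores. Define the *split loss* to be
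$$\sum_{i,j}\mathbf v_i^Tc\,\mathbf v_j\;\mathbb E_{s\sim\lambda_i,\,s'\sim\lambda_j}[\iota(s,s')].$$

**Lemma 15** *(Rounding split items) One can find in polynomial time an order whose loss (1) is at most the split loss.*

**Proof** Draw one score for each item independently. Use a fair coin to break ties by index order or by its reverse. For $i\ne j$, the probability that $i\prec j$ is the expectation in the split loss. For $i=j$ that expectation is $1/2$, as in (1). So the expected loss equals the split loss, and the method of conditional expectations applies. ■

**Proof** *(of Theorem 6)* Apply Lemma 12 with $u=\mathbf x$ and $z_a=\mathbf 1_{[y=a]}$. Let $\mathcal P$ consist of the functions with values in the probability simplex.

Given $p$, the search rounds it to a function $\bar p$ with values in a fixed grid of the simplex, so that $\|p-\bar p\|_\infty\le\gamma$. The grid has $O(1/\gamma)^K$ points. We estimate the distribution of $\bar p(\mathbf x)$ to within $\gamma$ in $\ell_1$. We then form an input to $\mathrm{Order}(c)$ with one item for each grid point; its vector is the grid point multiplied by its estimated probability. We solve this input with additive error $\gamma$, and let $f(\mathbf x)$ be the position of $\bar p(\mathbf x)$ in the resulting order. The indicators of the level sets of $f$ are added to the list.

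Consider the last $p$ and $f$, and let $g\in\mathcal F\cup\{f\}$. By (3), each residual $z_a-\bar p_a$ has correlation at most $2\gamma$, in absolute value, with every level set of $g$. For complements of level sets the bound is $4\gamma$.

Let $\bar L$ be the loss when labels are drawn from $\bar p(\mathbf x)$. We have
$$L(g)=\sum_{a,b}c_{ab}\,\mathbb E[z_az_b'\,\iota(g(\mathbf x),g(\mathbf x'))].$$
As a function of $\mathbf x$, the factor $\iota$ is the average of the indicators of two complements of level sets. As a function of $\mathbf x'$, it is the average of the indicators of two level sets. Replacing first $\mathbf z$ and then $\mathbf z'$ by its prediction gives
$$|L(g)-\bar L(g)|\le4K\gamma+2K\gamma=6K\gamma.$$

For any $g$, the value $\bar L(g)$ is a split loss for the grid points with their true probabilities. Using the estimated probabilities changes any split loss by at most $2\gamma$. By Lemma 15, the input that we solved therefore has $\mathrm{opt}\le L^*+(6K+2)\gamma$. It follows that
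$$L(f)\le\rho\big(L^*+(6K+2)\gamma\big)+(6K+3)\gamma.$$
Take $\gamma=\varepsilon/(\rho(12K+5))$. ■

**Proof** *(of Theorem 7)* We use geometric rounding, a standard device in scheduling. Imagine pouring out the items in an optimal order, each at a uniform rate. Let $M_a(t)$ be the mass of label $a$ poured by time $t$. Then
$$\mathrm{opt}=\sum_{a,b}c_{ab}\int M_a\,dM_b.$$

Put $\eta=\varepsilon/K$. Consider the levels $\eta(1+\alpha)^j$ for $j\ge0$, up to the first that is at least 1. There are $J=O(\alpha^{-1}\log(K/\varepsilon))$ of them. Let $U_a(t)$ be the smallest level that is at least $M_a(t)$, so that
$$M_a\le U_a\le(1+\alpha)M_a+\eta.$$

A *staircase* is a sequence $\mathbf U^0,\mathbf U^1,\dots$ that leads from the lowest vector of levels to the highest, raising one coordinate by one level at each step. There are at most $K^{KJ}$ staircases. Since $\mathbf U(t)$ is nondecreasing, one of them contains all its values.

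For each staircase, solve the following linear program. The variables are distributions $\lambda_i$ over steps, and $\mathbf m_s=\sum_i\lambda_i(s)\mathbf v_i$:
$$\text{minimize }\sum_s(\mathbf U^s)^Tc\,\mathbf m_s\qquad\text{subject to }\sum_{s'\le s}\mathbf m_{s'}\le\mathbf U^s\text{ for all }s.$$

For the correct staircase, assign the mass poured at time $t$ to the step equal to $\mathbf U(t)$. This assignment is feasible and has value at most $(1+\alpha)\,\mathrm{opt}+K\eta$. Conversely, since $c\ge0$, the split loss of any feasible solution is at most its value in the program. Apply Lemma 15 to the best solution found. ■

## 8. Proofs from Section 5

**Proof** *(of Theorem 10, rank two)* In this case $\omega(\mathbf u,\mathbf v)=\det(T\mathbf u,T\mathbf v)$ for a rational linear map $T$ into the plane. Put $\mathbf w_i=T\mathbf v_i$, and place $\mathbf w_0=-\sum_i\mathbf w_i$ first. This does not change $\Phi$. Now $\Phi$ is twice the signed area of the closed polygon with these edges, and it is invariant under cyclic shifts.

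It is classical that sorting the edges by angle maximizes this area; here is a proof. If all edges are parallel, every order has area zero. Otherwise, take an optimal order. Moving an edge $\mathbf w$ past a following block with sum $\mathbf b$ changes $\Phi$ by $-2\det(\mathbf w,\mathbf b)$. Hence every vertex lies weakly to the left of every nonzero edge. The polygon therefore runs counterclockwise along the boundary of its convex hull $P$, say $k\ge1$ times, and its signed area is $k\cdot\mathrm{area}(P)$. The same edges sorted by angle trace a translate of $kP$, whose area is $k^2\cdot\mathrm{area}(P)$.

Thus it is optimal to sort by angle and cut the cyclic order at $\mathbf w_0$. Zero vectors may be placed anywhere. ■

**Proof** *(of Theorem 10, rank at least four)* We first work in $\mathbb R^2\times\mathbb R^2$ with the form
$$\omega_0\big((\mathbf s,\mathbf u),(\mathbf s',\mathbf u')\big)=\det(\mathbf s,\mathbf s')+\det(\mathbf u,\mathbf u'),$$
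allowing negative entries. We reduce from vertex cover. Let $G$ have vertices $1,\dots,r$ and edges $1,\dots,m$, and let $\mathrm{vc}(G)$ be the size of a smallest vertex cover. Put $t=r+m$ and $H=2t^3$.

There will be two kinds of items. *Walls* are held in a fixed order by the first plane. *Tokens* lie in the second plane and choose among the slots between the walls.

*Tokens.* Vertex $v$ has a token with $\tau=v$. Edge $e$ has a token with $\tau=H+e$. These values are distinct. The vector of a token is $((0,0),(1,\tau))$.

*Slots.* For $v=1,\dots,r$ in turn, list the following slots. Each has an owner and a bonus.

| Slot | Owner | Bonus |
|---|---|---|
| $\mathrm{in}_v$ | the token of $v$ | $-2H$ |
| $(e,v)$, for each edge $e$ containing $v$ | the token of $e$ | $-H(2v-2-r)$ |
| $\mathrm{out}_v$ | the token of $v$ | $0$ |

Number all the slots $0,\dots,M$ in this order. Let slot $\sigma$ have bonus $b_\sigma$, and let $o_\sigma$ be the value $\tau$ of its owner. For a positive even integer $B$, chosen below, define
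$$\Gamma_\sigma=\big(Bo_\sigma,\ (Bo_\sigma^2-b_\sigma)/2\big)\in\mathbb Z^2.$$
This definition ensures that
$$2\det\big(\Gamma_\sigma,(1,\tau)\big)=B\tau^2-B(\tau-o_\sigma)^2+b_\sigma. \tag{4}$$

*Walls.* For $\sigma=1,\dots,M$, wall $\sigma$ has vector $((\Lambda,\Lambda\sigma),\ \Gamma_\sigma-\Gamma_{\sigma-1})$. The first plane contributes $\Lambda^2\sum_{\sigma\prec\sigma'}(\sigma'-\sigma)$ to $\Phi$, where the sum is over walls. Every order of the walls other than the natural one loses at least $2\Lambda^2$. The contribution of the second plane is bounded in absolute value by a polynomial in $t$ and $B$ that does not involve $\Lambda$. Take an integer $\Lambda$ larger than this bound. Then the walls are in natural order in every optimum.

*The effect of the walls on the tokens.* Suppose that the walls are in natural order. A token is in slot $\sigma$ if exactly $\sigma$ walls precede it. For such a token, with $\mathbf u=(1,\tau)$, the terms of $\Phi$ that pair it with walls telescope to
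$$\det(\Gamma_\sigma-\Gamma_0,\mathbf u)+\det(\mathbf u,\Gamma_M-\Gamma_\sigma)=2\det(\Gamma_\sigma,\mathbf u)-\det(\Gamma_0+\Gamma_M,\mathbf u).$$
Let token $i$ occupy slot $\sigma(i)$. By (4),
$$\Phi=\Phi_0-B\sum_i(\tau_i-o_{\sigma(i)})^2+\sum_ib_{\sigma(i)}+\sum_{i\prec j}(\tau_j-\tau_i), \tag{5}$$
where the sums are over tokens, and $\Phi_0$ is an efficiently computable constant. The last two sums together are bounded in absolute value by a polynomial in $t$ that does not involve $B$. Take $B$ larger than twice this bound. Then in every optimum each token occupies a slot that it owns.

*Reading off the cover.* Consider any such placement, and let $U$ be the set of vertices $v$ whose token is in $\mathrm{in}_v$. In the last sum of (5), replace $\tau$ by $0$ for vertex tokens and by $H$ for edge tokens. This changes the sum by at most $t\binom t2<H/4$.

An edge token in slot $(e,v)$ is preceded by exactly $v-1+\mathbf 1_{[v\in U]}$ of the $r$ vertex tokens. Its contribution to the modified sum is therefore
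$$H\big(2v-2-r+2\cdot\mathbf 1_{[v\in U]}\big).$$
Its bonus cancels everything except $2H\mathbf 1_{[v\in U]}$. Thus, up to an error less than $H/4$,
$$\Phi-\Phi_0=2H\big(\#\{\text{edge tokens in slots }(e,v)\text{ with }v\in U\}-|U|\big).$$

For fixed $U$, the largest possible count is the number of edges that meet $U$. Adding to $U$ one endpoint of each remaining edge gives a vertex cover. So the expression in parentheses is at most $m-\mathrm{vc}(G)$, and a smallest cover attains this value. We conclude that
$$\big|\max\Phi-\Phi_0-2H(m-\mathrm{vc}(G))\big|<H/4. \tag{6}$$

*Turning the vectors into label probabilities.* We have $N=3t-1$ integer vectors. Their entries are bounded in absolute value by some integer $W=\mathrm{poly}(N)$, and their first coordinates are nonnegative. Add $\zeta=1/(4WN^2)$ to every first coordinate. This changes $\Phi$ by at most $\zeta WN^2=1/4$ in every order.

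The kernel of $\omega$ is a proper subspace of $\mathbb R^K$, so there is a strictly positive rational vector $\mathbf e_1$ outside it. Since $\omega$ has rank at least four, we can choose rational $\mathbf e_2,\mathbf e_3,\mathbf e_4$ such that $\omega(\mathbf e_1,\mathbf e_2)=\omega(\mathbf e_3,\mathbf e_4)=1$ and the two pairs are $\omega$-orthogonal to each other. For every $S>0$, the map
$$(\mathbf s,\mathbf u)\longmapsto Ss_1\mathbf e_1+S^{-1}s_2\mathbf e_2+u_1\mathbf e_3+u_2\mathbf e_4$$
carries $\omega_0$ to $\omega$. Take $S=CW/\zeta$ for a large integer constant $C$ depending on $c$. The first term then dominates, so every image is strictly positive.

Divide the images by their total mass $Z$. The result is an input to $\mathrm{Order}(c)$, and both $Z$ and a common denominator of the entries are bounded by polynomials in $N$. By (2), knowing $\mathrm{opt}$ to within $H/(4Z^2)$ determines the unnormalized maximum of $\Phi$ to within $H/2$. Since $H/2+H/4+1/4<H$, inequality (6) then determines $\mathrm{vc}(G)$. ■

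**Proof** *(of Lemma 11)* Choose labels $a,b$ with $\Delta=c_{ab}-c_{ba}>0$. Suppose that $|\mathbb E[z\mathbf 1_A]|\ge\gamma$ for a level set $A$ of $g\in\mathcal F$. If $|\mathbb E z|\ge\gamma/2$, a constant classifier suffices. So assume that $|\mathbb Ez|<\gamma/2$.

For any function $f$ and instance $\mathbf x_0$, put
$$\Theta_f(\mathbf x_0)=\mathbb E\big[z\,\mathrm{sign}(f(\mathbf x)-f(\mathbf x_0))\big],$$
where $\mathrm{sign}(0)=0$. Let $(\mathbf x_0,z_0)$ be an independent example. Pairs with both instances in $A$ cancel by antisymmetry, so
$$\mathbb E[z_0\mathbf 1_A(\mathbf x_0)\Theta_g(\mathbf x_0)]=-\mathbb E[z\mathbf 1_A]\,\mathbb E[z\mathbf 1_{\mathcal X\setminus A}].$$
The right side has absolute value at least $\gamma^2/2$. Hence a random $\mathbf x_0$ has $|\Theta_g(\mathbf x_0)|\ge\gamma^2/4$ with probability at least $\gamma^2/4$. Fix such an instance. After possibly negating $z$, we have $\Theta_g(\mathbf x_0)\ge\gamma^2/4$.

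Build a ranking problem as follows. With probability $\mu=\gamma^2/64$, draw $(\mathbf x,z)$ and give it label $a$ if $z=1$ and label $b$ otherwise. With the remaining probability, give $\mathbf x_0$ a label chosen uniformly from $\{a,b\}$. Since $\iota(s,s')=\frac12(1-\mathrm{sign}(s-s'))$, every $f$ satisfies
$$L(f)=\text{constant}-\frac{\Delta\mu}4\big[(1-\mu)\Theta_f(\mathbf x_0)+r_f\big],\qquad|r_f|\le\mu.$$
Run the ranking algorithm with $\varepsilon=\Delta\mu^2/4$. Its output $f$ has $L(f)\le L(g)+\varepsilon$, so
$$\Theta_f(\mathbf x_0)\ge\frac{\gamma^2}4-\frac{3\mu}{1-\mu}\ge\frac{\gamma^2}8.$$
Thus $\mathrm{sign}(f-f(\mathbf x_0))$ is a weak classifier.

To obtain a weak learner, try $O(\gamma^{-2}\log(2/\delta))$ instances $\mathbf x_0$ and both signs of $z$. Test the resulting classifiers, their negations and the two constants on fresh examples. With polynomially many examples, the best has correlation at least $\gamma^2/16$. ■

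**Proof** *(of Theorem 9)* Lemma 11 gives the implication from ranking to classification in both parts. In rank two, the converse follows from Theorems 6 and 10.

In rank at least four, suppose that $\mathcal F_{\rm all}$ is 1-rankable. Given an input from Theorem 10, simulate examples with $\mathbb P\{\mathbf x=i,\ y=a\}=v_{i,a}$. Lemma 15 shows that $L^*=\mathrm{opt}$. Running the learner and computing the loss of its output approximates $\mathrm{opt}$ to any inverse polynomial accuracy in randomized polynomial time. Hence NP ⊆ BPP.

For ordinary ratings, $c-c^T$ has entries $\mathrm{sign}(a-b)$. For $K=2,3$ it is nonzero and so has rank two. For $K\ge4$ its leading $4\times4$ block has determinant $(1-1+1)^2=1$. ■

## 9. Conclusions

We have measured how far an efficient agnostic classifier for level sets can take us in ranking, up to an additive $\varepsilon$ and with outputs allowed outside the class.

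- For a fixed cost matrix whose antisymmetric part has rank two, which includes two and three rating levels, it gives the optimal loss, and the two problems are equivalent.
- For fixed cost matrices of higher antisymmetric rank, and for complete preferences, it gives every fixed factor $1+\alpha$. It does not in general give the factor 1 unless NP ⊆ BPP.
- For arbitrary preferences it gives a factor nearly logarithmic in $1/\varepsilon$. No constant factor is possible in general if NP ⊄ BPP and the Unique Games Conjecture holds.

## 10. Open Problems and Future Work

Lemma 5 compares many examples with the same reference examples. We do not know whether Theorem 3 remains true when the data consist of isolated pairs.

The exponent in Theorem 7 grows with both $K$ and $1/\alpha$. It would be useful to make it an absolute constant, and to find the best dependence on $\varepsilon$ for four levels when the factor is 1.

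Finally, our reductions use fresh examples in every round, and we have not tried to make their polynomials small. Whether they can match the sample complexity of empirical risk minimization remains open.
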